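\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\T}{\top}
\newcommand{\mm}{\bm{m}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caK}{\mathcal{K}}
\newcommand{\Ln}{\bar{\mathcal{L}}_n}
\newcommand{\Ex}{\mathcal{E}_{\mathrm{Ex}}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
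\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Sample Complexity of the Adaptive Feature Program across Gaussian Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much data gradient training needs in order to learn a representation is a basic question about neural networks.
Li and Lin studied it for the adaptive feature program, in which a link function and its directions are trained together on a Gaussian sequence model.
For information exponent $k$ in dimension $d$, they require $n\gtrsim d^{2k+s}$ for single-index models and $n\gtrsim d^{2k+1+s}$ for rotationally invariant multi-index models, with $s>0$.
We lower both requirements to $d^k$ up to logarithmic factors, for the same dynamics.
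We then remove the rotational invariance.
For any link with leap exponent $k$, simultaneous gradient flow with suitably scaled features of bounded degree finds the hidden subspace once $n\gtrsim d^k+d\log d$, and its excess feature error is $O(d/n)$ at all late times.
Lower bounds show that the exponent $k$ cannot be reduced in either result.
\end{abstract}

\section{Introduction}

Neural networks trained by gradient methods predict well in many high-dimensional problems where fixed features need far more data.
The usual explanation is \emph{feature learning}: training changes the representation together with the coefficients placed on top of it.

This effect is hard to analyze.
The neural tangent kernel theory~\citep{jacot} is tractable because the features do not move.
Studies of a single gradient step~\citep{ba,dls} let them move once, and fit the output layer afterwards.
For Gaussian index models one can follow whole trajectories, but usually by fixing the link function~\citep{bgj21}, by training the layers in turn~\citep{abm}, or by removing the noise and fitting the link infinitely fast~\citep{bbp}.

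This leaves a natural question.
How much data is needed when the features and the coefficients are trained at the same time on the same noisy observations?

\subsection{Adaptive Feature Program}

We work in the framework of \citet{lilin}.
A predictor $f(x)=\ang{\Phi_\theta(x),\bm\beta}$ is built from a parameterized feature map, and $(\theta,\bm\beta)$ follows the gradient flow of the squared loss from $\bm\beta=\bm 0$.

Let $\gamma_d=N(0,I_d)$, let $H_{\mm}$ be the orthonormal Hermite polynomials, and let $\St(d,p)$ be the manifold of $d\times p$ matrices with orthonormal columns.
The target is
\[
f^*(x)=g^*(W_*^\T x),\qquad W_*\in\St(d,p^*),\quad g^*\in L^2(\gamma_{p^*}),
\]
with $W_*$ and $g^*$ both unknown.
For $p^*\le p\le d$ and weights $\lambda_r\ge0$, the directional feature map is
\[
\Phi_W(x)=\bigl(\lambda_{\abs{\mm}}^{1/2}H_{\mm}(W^\T x)\bigr)_{\mm\in\bbN^p},\qquad W\in\St(d,p).
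\]

\subsection{Feature Error Measure}

The feature error measure of \citet{lilin} scores a feature map by an oracle risk.
The oracle keeps the features of weight at least $\delta>0$ and pays a variance $\epsilon^2$ for each.
For $\Phi_W$ this gives
\begin{equation}\label{eq:FEM}
\caE(\delta,\epsilon^2;\Phi_W,f^*)=\norm{f^*}^2+\sum_{\mm:\ \lambda_{\abs{\mm}}\ge\delta}\Bigl[\epsilon^2-\ang{f^*,H_{\mm}(W^\T\cdot)}^2\Bigr].
\end{equation}
We write $\caE^*(\epsilon^2;\Phi_W,f^*)$ for the infimum over $\delta$.
The \emph{excess feature error} is
\[
\Ex(W)=\caE^*(\epsilon^2;\Phi_W,f^*)-\caE^*(\epsilon^2;\Phi_{\bar W},f^*),
\]
where $\bar W\in\St(d,p)$ is any frame whose range contains that of $W_*$.
Our bounds on $\Ex$ hold for every $\epsilon^2$.

\subsection{Sequence Model}

The observations are
\[
z_{\mm}=\ang{f^*,H_{\mm}}+\ep_{\mm},\qquad \ep_{\mm}\stackrel{\text{i.i.d.}}{\sim}N(0,1/n),\quad \mm\in\bbN^d,
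\]
so $n$ plays the role of the sample size.
After dropping a term that does not depend on $f$, the squared loss is $\Ln(f)=\frac12\norm f^2-\sum_{\mm}z_{\mm}\ang{f,H_{\mm}}$.
We study the flow
\begin{equation}\label{eq:flow}
\left\{
\begin{aligned}
\dot{\bm\beta}&=-\nabla_{\bm\beta}\Ln, & \bm\beta(0)&=\bm0,\\
\dot W&=-\nabla_W^{\St(d,p)}\Ln,\quad & W(0)&\sim\mathrm{Unif}(\St(d,p)),
\end{aligned}
\right.
\end{equation}
where the manifold carries the Euclidean metric and $W(0)$ is independent of the noise.
The predictor at time $t$ is denoted by $f_t$.

\subsection{Goal of the Paper}

Let $k$ be the information exponent of $g^*$.
Theorems 2.5 and 2.8 of \citet{lilin} show that this flow reduces the feature error when $n\gtrsim d^{2k+s}$ for a single index, and when $n\gtrsim d^{2k+1+s}$ for a rotationally invariant link.
They leave the right dependence on $k$ open.
We prove three results.

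First, $n\ge d^k\,\mathrm{polylog}(n)$ suffices in both of their settings, with no change to the dynamics (Theorem~\ref{thm:sym}).
Second, no symmetry of the link is needed (Theorem~\ref{thm:main}).
With features of bounded degree and a large enough constant scale, any link of leap exponent $k$ is learned once $n\gtrsim d^k+d\log d$.
This is our main result.
It establishes, in the sequence model, the sample complexity that \citet{bbp} suggested from their noiseless analysis.
Third, the exponent $k$ is the smallest possible in both theorems (Theorem~\ref{thm:lower}).

\subsection{Notation}

The letters $c,C$ denote positive constants that may differ between occurrences.
They may depend on $g^*$, $p$, the weights and a failure probability $\kappa$, but never on $n$, $d$ or $t$.
We write $a\lesssim b$ for $a\le Cb$.
The symbol $\norm{\cdot}$ is the Euclidean norm for vectors and tensors, the $L^2$ norm for functions, and the operator norm for linear maps.
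The component of $g$ of Hermite degree $r$ is $g_r$.
We put $P_W^\perp=I-WW^\T$ and $\varPsi=W^\T W_*$, and we let $\sigma_1\ge\dots\ge\sigma_{p^*}$ be the singular values of $\varPsi$.
The subspace error is
\[
\Delta(W)=\norm{P_W^\perp W_*}^2=1-\sigma_{p^*}^2.
\]

\section{Directional Adaptive Feature Models}

Our theorems bound $\Delta(W(t))$.
Smoothness of the link converts this into a bound on the feature error.

\begin{assumption}\label{assu:decay}
There is $\alpha>0$ such that $\norm{g_r^*}^2\lesssim r^{-\alpha-1}$ for $r\ge1$.
\end{assumption}

The coefficient decay assumed by \citet{lilin} implies this condition.
Under it we have (Appendix~\ref{app:prelim})
\begin{equation}\label{eq:excess}
\Ex(W)\lesssim\varphi_\alpha(\Delta(W)),\qquad
\varphi_\alpha(x)=\begin{cases}x,&\alpha>1,\\ x\log(e/x),&\alpha=1,\\ x^\alpha,&\alpha<1.\end{cases}
\end{equation}

\subsection{Single-Index and Rotationally Invariant Models}

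We begin with the two settings of \citet{lilin}.

\begin{assumption}\label{assu:sym}
We have $p=p^*$ and $\lambda_r=e^{-\gamma r}$ with $\gamma>0$.
Either $p=1$, or $g^*$ is rotationally invariant and the gradient in $\bm\beta$ is taken within the rotationally invariant links.
The information exponent $k=\min\{r\ge1:g_r^*\ne0\}$ is finite.
\end{assumption}

\begin{theorem}\label{thm:sym}
Consider \eqref{eq:flow} under Assumption~\ref{assu:sym}.
Fix $\kappa\in(0,1)$ and put $K=8p+16$.
Suppose that $n\ge C$ and $n\ge d^k(\log n)^K$, and put $\Delta_n=d(\log n)^{K-1}/n$.
Then there is $T_1\lesssim d^{k-1}+\log d$ such that the following hold with probability at least $1-\kappa$.
\begin{enumerate}[(i)]
\item For all $\delta$ and $\epsilon^2$, the measure $\caE(\delta,\epsilon^2;\Phi_{W(t)},f^*)$ is non-increasing from $t=0$ until the first time at which $1-\sigma_1^2\le\Delta_n$.
\item For $T_1\le t\le n$, we have $\Delta(W(t))\le e^{-c(t-T_1)}+\Delta_n$.
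\item If Assumption~\ref{assu:decay} holds with $\alpha>1$, then $\Delta_n$ in (ii) can be replaced by $C\bigl(d+(\log n)^{2p+3}\bigr)/n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sym}.

\paragraph{Improving the Feature Error Measure}
By \eqref{eq:excess}, part (ii) gives the final rate $(d/n)^{\min(\alpha,1)}\mathrm{polylog}(n)$ and the training time of \citet{lilin}, with the sample exponent reduced from $2k$ or $2k+1$ to $k$.
Monotonicity now starts at time zero and also covers $p>1$.
If $\alpha>1$ and $n$ is polynomial in $d$, part (iii) gives the rate $d/n$ with no logarithm.

\paragraph{Source of the Gain}
The noise in a fitted coefficient has size $\sqrt{d/n}$ at the worst frame, but only $n^{-1/2}$ at the initial frame.
We show that $W$ moves a distance $O(\sigma_1)$ while the overlap grows to $\sigma_1$.
The noise met along the path is therefore about $\sigma_1\sqrt{d/n}$.
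This stays below the signal $\sigma_1^k$ when $n\gg d^k$.

\subsection{General Multi-Index Model}

A general link reveals its directions in stages, since a learned direction can make another one easier to find.
The hardest stage is measured by the leap exponent of \citet{abm} and \citet{bbp}.

\begin{definition}\label{def:leap}
For a subspace $L\subsetneq\R^{p^*}$, expand $g^*$ in Hermite polynomials using orthonormal coordinates adapted to $L\oplus L^\perp$.
Let $k(L)$ be the least positive total degree in the $L^\perp$ coordinates among the terms with non-zero coefficient.
The \emph{leap exponent} of $g^*$ is $k=\sup_L k(L)$.
\end{definition}

The leap exponent is usually defined as $\max_jk(L_j)$, where $L_0=\{0\}$ and $L_{j+1}$ adds to $L_j$ the directions in the terms that attain $k(L_j)$.
The two definitions agree, because a subspace $L$ with $k(L)>\max_jk(L_j)$ would contain every $L_j$ by induction.
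Under Assumption~\ref{assu:sym} the leap exponent equals the information exponent.
The link $x_1x_2+x_1x_2x_3x_4+x_1x_2\cdots x_6$ has leap exponent $2$, although two of its directions first appear in degree $6$.

\begin{assumption}\label{assu:general}
The set $\caD=\{r:\lambda_r>0\}$ is finite, with largest element $D$, and $\lambda_r\ge400D^2\norm{g^*}^2$ for $r\in\caD$.
The function $g^*_{\caD}=\sum_{r\in\caD}g_r^*$ has finite leap exponent $k$.
\end{assumption}

\begin{theorem}[Main theorem]\label{thm:main}
Consider \eqref{eq:flow}, with no restriction on $\bm\beta$ and any fixed $p\ge p^*$, under Assumption~\ref{assu:general}.
For every $\kappa\in(0,1)$ there is a constant $C_0$ with the following property.
If
\[
n\ge C_0\,(d^k+d\log d),
\]
then there is $T_1\lesssim d^{k-1}+\log d$ such that, with probability at least $1-\kappa$,
\[
\Ex(W(t))+\Delta(W(t))+\norm{f_t-g^*_{\caD}(W_*^\T\cdot)}^2\ \lesssim\ e^{-c(t-T_1)}+\frac dn\qquad\text{for all } t\ge T_1.
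\]
\end{theorem}

Bounding the degree of the trained features does not restrict the link.

\begin{corollary}\label{cor:main}
Suppose that $g^*\in L^2(\gamma_{p^*})$ is not constant along any direction.
Then its leap exponent $k$ is finite.
For every sufficiently large fixed $D$, Theorem~\ref{thm:main} applies with this $k$, with $\caD=\{0,\dots,D\}$ and with weights as in Assumption~\ref{assu:general}.
Let $\Phi^\infty_W$ be the feature map with weights $e^{-\gamma r}$ in all degrees.
Under Assumption~\ref{assu:decay}, on the event of the theorem,
\[
\caE^*(n^{-1};\Phi^\infty_{W(t)},f^*)\lesssim\varphi_\alpha(d/n)+n^{-\frac{\alpha}{\alpha+p}}\qquad\text{for all }t\ge T_1+C\log n.
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:general}.

\paragraph{Role of the Weights}
Multiplying all weights by a constant leaves $\caE^*$ unchanged.
After a change of time, it amounts to dividing the learning rate of $W$ by that constant.
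Assumption~\ref{assu:general} thus asks for a fixed ratio of learning rates, which depends only on $D$ and $\norm{g^*}$ and does not grow with $n$ or $d$.
The flow uses no penalty and no early stopping, and it needs only an upper bound on $p^*$.

\paragraph{Proof Idea}
The proof of Theorem~\ref{thm:sym} fails here for two reasons.
The fitted link lags behind the frame, so we no longer know that the singular values increase.
Also, $W$ is far from $W(0)$ after the first stage, while other overlaps may still be of order $d^{-1/2}$.

For the first difficulty, we follow vectors of $\ran W$ in a moving frame in which their equations are linear.
A quadratic Lyapunov function then absorbs the lag, with errors controlled by the total decrease of the loss.
For the second, we attach to each initial direction $u$ a convex set generated by the noise orthogonal to $u$.
The remaining noise is independent of this set and has size $n^{-1/2}$ on it.
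We show that, modulo $u$, the whole frame stays near this set for as long as the vector that started at $u$ has moved little.

Several ingredients have precedents.
Linearization by a moving frame is classical for Oja's flow~\citep{yhm}, and composite Lyapunov functions are standard in singular perturbation theory~\citep{khalil}.
The convex sets draw on leave-one-out arguments~\citep{ccfm} and on tree expansions of iterative algorithms~\citep{blm}.
Combining uniform and pointwise noise bounds is an idea used by \citet{bgj20} for tensor PCA.

\paragraph{Comparison with the Literature}
The closest work besides \citet{lilin} is \citet{bbp}.
They treat general links under the population loss, with the link fitted exactly at every instant, and obtain the training time $d^{k-1}$.
They argue informally that $n\asymp d^k$ samples should suffice with a tuned ridge penalty.
Theorem~\ref{thm:main} proves both orders with sequence noise and with the link trained at a finite rate.
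To our knowledge, it is the first recovery guarantee for this simultaneous flow that covers general multi-index links.

For a single index, \citet{ps} analyze simultaneous training without noise.
\citet{bbss} already reach about $d^k$ i.i.d.\ samples for $k\ge3$, using a ridge penalty and a first phase with frozen outer weights.
With a fixed link, gradient methods need about $d^{k-1}$ samples~\citep{bgj20,bgj21}, and \citet{bgp} study gradient flow with several spikes.
Recent full-batch results concern quadratic-type single-index links~\citep{kov} and orthogonal additive links~\citep{zxdf}.
\citet{zddf} recover general polynomial targets on the hypercube from a kernel fit, with an exponent set by the degree at which all directions have appeared.
That degree is $6$ in the example above, where our exponent is $2$.

Procedures outside the flow \eqref{eq:flow} can use fewer samples.
Landscape smoothing for a single index~\citep{dngl} reaches about $d^{k/2}$, and spectral methods do at least as well for multi-index models~\citep{dlb,lm}.
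We do not improve on those procedures.
The next section shows that the flow itself cannot match them in general.

\section{Necessity of the Sample Size}

Let $p=p^*=1$, and write $w,w_*$ for $W,W_*$ and $\rho=\ang{w,w_*}$.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[(i)]
\item Let Assumption~\ref{assu:sym} hold with $k\ge2$, and let $d\to\infty$ with $d=o(n)$ and $n=o(d^k)$.
For every fixed $t_0>0$ and $0<\delta\le\lambda_k$,
\[
\bbP\Bigl\{\tfrac{d}{dt}\caE(\delta,\epsilon^2;\Phi_{w(t)},f^*)\big|_{t=t_0}>0\Bigr\}\to\frac12 .
\]
\item Let $k$ be even, $g^*=H_k$ and $\caD=\{k\}$, with any $\lambda_k>0$.
Let $\zeta\sim N(0,1)$ be independent of $w(0)$.
For every $\kappa\in(0,1)$, with probability at least $\bbP\{\zeta>\sqrt n\,\rho(0)^k\}-\kappa$,
\[
\sup_{t\ge0}\rho(t)^k\lesssim\sqrt{d/n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
By (i), the monotonicity in Theorem~\ref{thm:sym} fails below $d^k$, and so does the monotonicity after a constant time in Theorem 2.5 of \citet{lilin}.
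In (ii), if $d\to\infty$ and $n/d^k\to b<\infty$, then $\bbP\{\zeta>\sqrt n\rho(0)^k\}\to\bbP\{\zeta>\sqrt b\,\zeta_1^k\}>0$, where $\zeta_1$ is an independent copy of $\zeta$.
So this instance of Theorem~\ref{thm:main} recovers $w_*$ with probability tending to one only if $n/d^k\to\infty$, however long it runs.
By Theorem~\ref{thm:main}, that condition is also sufficient.

\section{Conclusion}

We have shown that directional adaptive features learn Gaussian index models in the sequence model from about $d^k$ samples, where $k$ is the leap exponent.
The link needs no symmetry, and the exponent cannot be lowered in general.

\paragraph{Future Directions}
Our results concern the sequence loss, and their counterparts for the empirical loss remain to be proved.
For general links, we do not know whether infinitely many degrees or arbitrary weight scales can be allowed.
Our lower bound on recovery uses a single even degree.
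It would be interesting to extend it to the exponential weights, for which we only show that monotonicity fails.

\clearpage
\appendix

\paragraph{Additional Notations}
Put $\eta=\sqrt{d/n}$, and let $P_E$ be the orthogonal projection onto a subspace $E$.
We identify the degree-$r$ part of $L^2(\gamma_q)$ with the symmetric $r$-tensors on $\R^q$, through the isometry $H_r(\ang{w,\cdot})\mapsto w^{\otimes r}$ for unit $w$.
Tensors are also viewed as multilinear forms.
The data become $z_r=f_r^*+\ep_r$, where the $\sqrt n\,\ep_r$ are independent standard Gaussian vectors in the spaces of symmetric tensors.
For a matrix $B$ and a vector $v$, define
\[
(\Gamma(B)g)_r=B^{\otimes r}g_r,\qquad(\partial_vg)_{r-1}=\sqrt r\,g_r(v,\cdot,\dots,\cdot).
\]
Then $g(W^\T\cdot)=\Gamma(W)g$ for a frame $W$.
The operators $\partial_v$ commute, and $\partial_v\Gamma(B)=\Gamma(B)\partial_{B^\T v}$.
If $g$ has degree at most $D$, then $\norm{\partial_vg}\le\sqrt D\norm v\norm g$.

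\section{Preliminaries}\label{app:prelim}

\subsection{Computing the Gradient Flow}

Let $\Lambda$ multiply degree $r$ by $\lambda_r$.
Put $g=\Lambda^{1/2}\bm\beta$ and $\hat g=\Gamma(W^\T)z$.
Then $f=\Gamma(W)g$ and $\Ln=\frac12\norm g^2-\ang{g,\hat g}$.
The Euclidean gradient $F$ of $W\mapsto\ang{\Gamma(W)g,z}$ satisfies
\begin{equation}\label{eq:F}
y^\T Fv=\ang{\partial_vg,\Gamma(W^\T)\partial_yz},\qquad y\in\R^d,\ v\in\R^p.
\end{equation}
With $\Sym(B)=(B+B^\T)/2$, the flow is
\begin{equation}\label{eq:gW}
\dot g=\Lambda(\hat g-g),\qquad \dot W=F-WS,\qquad S=\Sym(W^\T F).
\end{equation}
In the rotationally invariant case of Assumption~\ref{assu:sym}, $\hat g$ is replaced by its projection onto the invariant links.
We write $F=F^{\mathrm s}+F^{\mathrm n}$ for the parts coming from $f^*$ and from $\ep$.

The noise bounds of Lemma~\ref{lem:uniform} grow polynomially in the degree, while the weights decay exponentially or vanish.
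So almost surely the vector field is locally Lipschitz in $(\bm\beta,W)$, and $\dot{\bm\beta}$ grows at most linearly in $\bm\beta$.
Hence the solution is unique and exists for all time.

\subsection{The Feature Error Measure}

The degree-$r$ terms of \eqref{eq:FEM} satisfy
\begin{equation}\label{eq:FEMdeg}
\sum_{\abs{\mm}=r}\ang{f^*,H_{\mm}(W^\T\cdot)}^2=\norm{\varPsi^{\otimes r}g_r^*}^2\ge(1-\Delta)^r\norm{g_r^*}^2.
\end{equation}
At $\bar W$ this sum equals $\norm{g_r^*}^2$.
Therefore
\begin{equation}\label{eq:FEMbound}
0\le\Ex(W)\le\sum_{r:\lambda_r>0}\min(1,r\Delta)\norm{g_r^*}^2.
\end{equation}
Splitting the sum at $r=1/\Delta$ gives \eqref{eq:excess}.

\subsection{Initialization}

Write $W(0)=X(X^\T X)^{-1/2}$ with $X$ a standard Gaussian $d\times p$ matrix.
Then $\sigma_{p^*}(0)\ge\sigma_{\min}(X^\T W_*)/\norm X$.
Here $X^\T W_*$ is a standard Gaussian $p\times p^*$ matrix and $\mathbb E\norm X^2\le dp$.
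So for any given failure probability there is $c_0\in(0,1/2]$ such that, outside an event of that probability,
\begin{equation}\label{eq:init}
\sigma_{p^*}(0)\ge c_0d^{-1/2}.
\end{equation}

\section{Proof for the Single-Index and Rotationally Invariant Models}\label{app:sym}

\subsection{Computing the Dynamics}

Degree zero does not affect $W$, so we ignore it.
In each available degree, the admissible links are the multiples of one unit tensor $\bar H_r$.
For a single index, $\bar H_r=H_r$.
In the invariant case, $r$ is even and $\bar H_r$ is the normalized symmetrization of $I_p^{\otimes r/2}$.
Write $g=\sum c_r\bar H_r$ and $g^*=\sum c_r^*\bar H_r$.

For a single index we may assume $\varPsi(0)>0$, by replacing $(w_*,g^*)$ with $(-w_*,g^*(-\cdot))$ if needed.
The sign is then preserved under \eqref{eq:boot} below.
In both cases,
\[
\ang{\bar H_r,\varPsi^{\otimes r}\bar H_r}=\phi_r(\sigma):=\ang{\bar H_r,\mathrm{Diag}(\sigma)^{\otimes r}\bar H_r}.
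\]
The polynomial $\phi_r$ is homogeneous of degree $r$.
Its coefficients are non-negative and sum to one, and each $\sigma_i^r$ has a positive coefficient.
Thus
\begin{equation}\label{eq:phi}
0\le\phi_r\le\sigma_1^r,\qquad0\le\partial_i\phi_r\le r\sigma_1^{r-1},\qquad\phi_k\ge c\sigma_1^k,\qquad\partial_i\phi_k\ge c\sigma_i^{k-1}.
\end{equation}
With $e_r=\ang{W^{\otimes r}\bar H_r,\ep_r}$ we have $\dot c_r=\lambda_r(c_r^*\phi_r+e_r-c_r)$.
Hence
\[
c_r=c_r^*\bar\phi_r+\bar e_r,\qquad
(\bar\phi_r,\bar e_r)(t)=\int_0^t\lambda_re^{-\lambda_r(t-t')}(\phi_r,e_r)(t')\,dt'.
\]

The ordered singular values are locally Lipschitz in $t$.
While they are positive, at almost every time $\dot\sigma_i=u_i^\T\dot\varPsi v_i$ for a suitable pair of singular vectors~\citep[Section II.5]{kato}.
Put $y_i=W_*v_i-\sigma_iWu_i=P_W^\perp W_*v_i$.
Then $\norm{y_i}^2=1-\sigma_i^2$, and \eqref{eq:gW} gives $\dot\sigma_i=y_i^\T Fu_i$.
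Moving $W$ in the direction $y_iu_i^\T$ moves $\varPsi$ in the direction $(1-\sigma_i^2)u_iv_i^\T$.
Consequently,
\begin{equation}\label{eq:sigma}
\dot\sigma_i\ge(1-\sigma_i^2)G_i-\sqrt{1-\sigma_i^2}\;\Xi,\qquad G_i=\sum_rc_rc_r^*\partial_i\phi_r,\qquad\Xi=\norm{P_W^\perp F^{\mathrm n}}.
\end{equation}

\subsection{Bounding the Perturbation Terms}

Put $q=2p+1$, $\ell=\log n$ and $\bar\eta=\ell^{2q+5}\eta$.
The hypothesis on $n$ gives
\[
\bar\eta\le d^{-(k-1)/2}/\ell,\qquad\bar\eta^2=\Delta_n/\ell.
\]
We work on the event where \eqref{eq:init} holds, Lemma~\ref{lem:uniform} holds, and $\abs{e_r(0)}\le Crn^{-1/2}$ for all $r\ge1$.
Since $e_r(0)\sim N(0,1/n)$, Chebyshev's inequality shows that this event has probability at least $1-\kappa$ for suitable constants.
On it,
\begin{equation}\label{eq:noise1}
\abs{e_r}\le Cr^{q+1}\eta\bigl(d^{-1/2}+\norm{W-W(0)}\bigr),\qquad\norm{F^{\mathrm n}}\le C\eta\sum_rr^{q+1}\abs{c_r}.
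\end{equation}
For the first bound, note that $(W^{\otimes r}-W(0)^{\otimes r})\bar H_r$ has norm at most $r\norm{W-W(0)}$ and is supported on a subspace of dimension at most $2p$.
The second follows from \eqref{eq:F}.

Put $s=\min(\sigma_1,1/2)$, $\chi=\min(1,t)$ and $\chi_r=\min(1,\lambda_rt)$.
For fixed $j$ and $t\le n$, we have
\begin{equation}\label{eq:series}
\sum_rr^j\chi_r\le C\chi\ell^{j+1}.
\end{equation}
This is immediate for $t\le1$.
For $t\ge1$, split the sum at $r=2\ell/\gamma$.

\subsection{Training Dynamics}

\begin{proposition}\label{prop:sym}
For $n$ large and $0\le t\le n$, we have
\begin{equation}\label{eq:symbounds}
\sum_rr^{q+1}\abs{\bar e_r}\le\chi\bar\eta s,\qquad\norm{F^{\mathrm n}}\le\chi\bar\eta s^k,\qquad G_i\ge c\chi s^k\sigma_i^{k-1}.
\end{equation}
Moreover, at almost every such time,
\begin{equation}\label{eq:growth}
\dot\sigma_i\ge c\chi s^k\sigma_i^{k-1}(1-\sigma_i^2)\qquad\text{whenever }1-\sigma_i^2\ge C\bar\eta^2.
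\end{equation}
\end{proposition}

\begin{proof}
Let $\tau\le n$ be maximal such that, for all $t'\le t\le\tau$,
\begin{equation}\label{eq:boot}
\norm{W(t)-W(0)}\le\ell s(t),\qquad\sigma_p(t)\ge\tfrac12c_0d^{-1/2},\qquad s(t')\le2s(t).
\end{equation}
On $[0,\tau]$ we have $\bar\eta\le C\min(s,\sigma_p)^{k-1}/\ell$.
By \eqref{eq:phi}, \eqref{eq:noise1} and $\sigma_1\le2s$,
\[
\abs{\bar e_r}\le C\chi_rr^{q+1}\ell\eta s,\qquad0\le\bar\phi_r\le C\chi_rs^k\quad(r\ge k).
\]
Now \eqref{eq:series} gives the first bound in \eqref{eq:symbounds}.
It follows that $\abs{c_r}\le C\chi s^k$ and $\sum r^{q+1}\abs{c_r}\le C\chi\ell^{q+2}s^k$.
With \eqref{eq:noise1}, this gives the second bound.

While $\sigma_1\le1/2$, we have $\norm{F^{\mathrm s}}\le\sum_{r\ge k}r\abs{c_rc_r^*}\sigma_1^{r-1}\le C\chi s^{2k-1}$.
Therefore
\begin{equation}\label{eq:speed}
\norm{\dot W}\le2\norm F\le C\chi s^{2k-1}\qquad\text{while }\sigma_1\le1/2.
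\end{equation}
In particular $\abs{\dot s}\le Cs$ almost everywhere, so $s(t')\ge cs(t)$ for $t'\in[t-\chi,t]$.
This gives $\bar\phi_k\ge c\chi s^k$.
Since $\abs{\bar e_k}\le C\chi s^k/\ell$, we obtain $c_kc_k^*\ge c\chi s^k$.
For $r>k$ the terms $(c_r^*)^2\bar\phi_r\partial_i\phi_r$ are non-negative.
Hence
\[
G_i\ge c\chi s^k\sigma_i^{k-1}-C\sigma_1^k\sum_{r>k}r\abs{\bar e_r}\ge\chi s^k\bigl(c\sigma_i^{k-1}-C\bar\eta\bigr),
\]
which gives the third bound.

Insert \eqref{eq:symbounds} into \eqref{eq:sigma}.
If $\sigma_i\le3/4$, the noise term is absorbed because $\bar\eta\le C\sigma_i^{k-1}/\ell$.
If $\sigma_i>3/4$, it is absorbed when $1-\sigma_i^2\ge C\bar\eta^2$.
This proves \eqref{eq:growth} on $[0,\tau]$.

It follows that each $\min(\sigma_i,1/2)$ is non-decreasing.
By \eqref{eq:speed} and \eqref{eq:growth}, $\norm{\dot W}\le C\dot s$ until $\sigma_1$ reaches $1/2$.
After that time, $\norm{W-W(0)}\le2=4s$.
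So all three inequalities in \eqref{eq:boot} are strict on $[0,\tau]$, and continuity forces $\tau=n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}

For $t\ge1$ and $\sigma_p\le1/2$, \eqref{eq:growth} gives $\dot\sigma_p\ge c\sigma_p^{2k-1}$.
By \eqref{eq:init}, $\sigma_p\ge1/2$ on $[T_1,n]$ for some $1\le T_1\lesssim d^{k-1}+\log d$.
On this interval, \eqref{eq:sigma} gives
\[
\dot\Delta\le-2c\Delta+2\sqrt\Delta\,\Xi\le-c\Delta+C\Xi^2.
\]
Since $C\Xi^2\le C\bar\eta^2=C\Delta_n/\ell$, part (ii) follows, even with $\Delta_n/2$ in place of $\Delta_n$.
In particular, the time in part (i) is at most $T_1+C\ell\le n$.
Before that time every $\sigma_i$ is non-decreasing, by \eqref{eq:growth}.
As $\norm{\varPsi^{\otimes r}g_r^*}^2=(c_r^*)^2\phi_r(\sigma_1^2,\dots,\sigma_p^2)$, part (i) follows from \eqref{eq:FEM} and \eqref{eq:FEMdeg}.

For part (iii) we sharpen the bound on $\Xi$.
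Let $y\perp\ran W$ and $v\in\R^p$ be unit vectors.
The derivative of $W^{\otimes r}\bar H_r$ in the direction $yv^\T$ is a sum of $r$ orthogonal tensors of norm at most one.
Applying Lemma~\ref{lem:uniform} to dyadic blocks of degrees gives
\[
\Xi\le\sum_{j\ge0}2^{(j+1)/2}\,\eta_{2^{j+1}}\Bigl(\sum_{2^j\le r<2^{j+1}}c_r^2\Bigr)^{1/2}.
\]
The last factor is at most $C2^{-j\alpha/2}\chi_{2^j}+\sum_{2^j\le r<2^{j+1}}\abs{\bar e_r}$.
Also $\eta_{2^{j+1}}\lesssim\eta\sqrt{j+2}+2^{jq/2}n^{-1/2}$.
Since $\alpha>1$, the bounds \eqref{eq:series} and \eqref{eq:symbounds} yield $\Xi\lesssim\eta+\ell^{q/2+1}n^{-1/2}$.
This proves (iii). \qed

\section{Proof for the General Multi-Index Model}\label{app:general}

The flow does not see degrees outside $\caD$, so we delete them from $g^*$, $f^*$, $\ep$ and $z$.
Put
\[
\lambda=\min_{r\in\caD}\lambda_r,\qquad a=2\norm{g^*},\qquad A=\sqrt D\,a,\qquad T=C_1(d^{k-1}+\log d).
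\]
Then $\lambda\ge100DA^2$.
The constant $C_1\ge1$ is fixed in Proposition~\ref{prop:escape}, and $C_0$ is chosen after it.
Since $\eta^2T\le C_1/C_0$, we may assume that $\eta\sqrt T$ is below any given constant.
No other constant in this section depends on $C_0$ or $C_1$.

Let $E_0=\ran W_*+\ran W(0)$.
We work on the event where \eqref{eq:init} holds, Lemma~\ref{lem:uniform} holds with $q=2p+D+1$, and Lemma~\ref{lem:convex} holds for $E_0$.
The last lemma is applied conditionally on $W(0)$.
Each of the three is given failure probability $\kappa/3$, and the rest of the proof is deterministic.
For every subspace $E$ with $\dim E\le q$, we have
\begin{equation}\label{eq:unif}
\norm{\Gamma(P_E)\ep}\le C\eta,\qquad\norm{\Gamma(P_E)z}\le a.
\end{equation}

\subsection{Dynamics in a Moving Frame}

The loss $\frac12\norm{g-\hat g}^2-\frac12\norm{\hat g}^2$ starts at zero, decreases, and is at least $-a^2/2$.
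Hence
\begin{equation}\label{eq:energy}
\norm g\le2a,\qquad\int_0^\infty\bigl(\norm{\dot W}^2+\lambda\norm{\hat g-g}^2\bigr)\,dt\le a^2/2.
\end{equation}
Define $J=J(t)$ by $Jy=\Gamma(W^\T)\partial_yz$, and define $J_{\mathrm n}$ in the same way with $\ep$ in place of $z$.
By \eqref{eq:F}, $Fv=J^*\partial_vg$.
Also $JWv=\partial_v\hat g$, and $J^*-J_{\mathrm n}^*$ takes values in $\ran W_*$.
Applying \eqref{eq:unif} to the span of $y$ and the columns of $W$ and $\dot W$ gives
\begin{equation}\label{eq:J}
\norm J\le A,\qquad\norm{J_{\mathrm n}}\le C\eta,\qquad\norm{\dot J}\le DA\norm{\dot W},\qquad\norm{\dot W}\le2\norm F\le4A^2.
\end{equation}

Let $v(t)\in\R^p$ solve $\dot v=Sv$.
We call $x=Wv$ a \emph{transported vector}, and we attach to it $h=\partial_vg$.
By \eqref{eq:gW},
\begin{equation}\label{eq:linear}
\dot x=J^*h,\qquad\dot h=\Lambda'(Jx-h)+\partial_{Sv}g,\qquad h(0)=0,
\end{equation}
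where $\Lambda'$ multiplies degree $r-1$ by $\lambda_r$.
For every $v'$ we have $2v'^\T Sv=\ang{h,\partial_{v'}\hat g}+\ang{\partial_{v'}g,Jx}$.
Therefore
\begin{equation}\label{eq:Sv}
\norm{\partial_{Sv}g}\le2A\norm{Sv}\le A^2\norm h+2A^2\norm{Jx}.
\end{equation}

Fix a reference vector $\bar x\ne x(0)$, constant in time, and define
\begin{gather*}
\tilde x=x-\bar x,\qquad N=J\bar x,\qquad\xi=J\tilde x-h,\\
m(t)=\max_{t'\le t}\norm{\tilde x(t')},\qquad V=\norm{\tilde x}^2-\frac3\lambda\norm\xi^2.
\end{gather*}
Here $\xi$ measures the lag of the link, and $N$ acts as a forcing term.

\begin{lemma}\label{lem:lyap}
Fix $C_2>0$, and let $\eta\sqrt T$ be small in terms of $C_2$.
Suppose that $\norm N\le C_2\eta m$ on $[0,\tau]$, where $\tau\le T$.
Then on $[0,\tau]$,
\[
\tfrac12m^2\le V\le\norm{\tilde x}^2,\qquad\int_0^t\norm h^2\le2m(t)^2,\qquad\dot V\ge\norm h^2+\norm\xi^2-\omega V.
\]
The function $\omega\ge0$ does not depend on $v(0)$ or $\bar x$, and $\int_0^T\omega\le1$.
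\end{lemma}

\begin{proof}
Since $Jx=h+\xi+N$, equation \eqref{eq:linear} gives
\[
\dot\xi=-\Lambda'\xi+\mathcal R,\qquad\mathcal R=\dot J\tilde x+JJ^*h-\Lambda'N-\partial_{Sv}g.
\]
By \eqref{eq:J} and \eqref{eq:Sv},
\begin{equation}\label{eq:R}
\norm{\mathcal R}\le4A^2\norm h+2A^2\norm\xi+C\norm N+DA\norm{\dot W}m.
\end{equation}
Using $\norm h\le\norm\xi+Am$ and the smallness of $\eta$, we get $\norm{\mathcal R}\le6A^2\norm\xi+9DA^3m$.
So $\norm\xi$ is strictly decreasing whenever $\norm\xi\ge Am$.
As $\norm{\xi(0)}\le Am(0)$ and $m$ is non-decreasing, $\norm\xi\le Am$ throughout.
Hence
\begin{equation}\label{eq:Vlower}
V\ge\norm{\tilde x}^2-0.03\,m^2.
\end{equation}

Next,
\[
\tfrac d{dt}\norm{\tilde x}^2=2\ang{h+\xi,h}\ge\tfrac32\norm h^2-2\norm\xi^2.
\]
Apply $2b\norm\xi\le\frac\lambda4\norm\xi^2+\frac4\lambda b^2$ to the first, third and fourth terms of \eqref{eq:R}, and use $4A^2\le\lambda/4$ for the second.
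This gives
\[
\tfrac d{dt}\norm\xi^2\le-\lambda\norm\xi^2+\tfrac4\lambda\bigl(16A^4\norm h^2+C\norm N^2+D^2A^2\norm{\dot W}^2m^2\bigr).
\]
Since $192A^4/\lambda^2\le1/2$, we obtain
\[
\dot V\ge\norm h^2+\norm\xi^2-\omega_0m^2,\qquad\omega_0=12D^2A^2\lambda^{-2}\norm{\dot W}^2+CC_2^2\eta^2.
\]
By \eqref{eq:energy}, $\int_0^T\omega_0\le6\cdot10^{-4}+CC_2^2\eta^2T\le0.01$.
So for $t'\le t$,
\[
V(t)\ge V(t')+\int_{t'}^t\norm h^2-0.01\,m(t)^2.
\]
Choosing $t'$ with $\norm{\tilde x(t')}=m(t)$ and using \eqref{eq:Vlower} gives $V(t)\ge0.96\,m(t)^2$.
Choosing $t'=0$ gives the integral bound.
The last assertion holds with $\omega=2\omega_0$.
\end{proof}

For $\bar x=0$ we have $N=0$, so the lemma applies on $[0,T]$.
Thus every transported vector $x'$, with attached $h'$, satisfies
\begin{equation}\label{eq:all}
\max_{t'\le t}\norm{x'(t')}^2\le2\norm{x'(t)}^2,\qquad\int_0^t\norm{h'}\le2\sqrt T\,\norm{x'(t)}\qquad(t\le T).
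\end{equation}

\subsection{Bounding the Perturbation Terms}

Let $Q=I-W_*W_*^\T$ and $\mathcal V=\ran\varPsi(0)\subseteq\R^p$, so that $\dim\mathcal V=p^*$.
From now on, $v(0)$ is a unit vector in $\mathcal V$ and $\bar x=Qx(0)$.
Then $\norm{\bar x}\le1$, and \eqref{eq:init} gives
\begin{equation}\label{eq:m0}
m(0)=\norm{\varPsi(0)^\T v(0)}\ge c_0d^{-1/2}.
\end{equation}
The uniform bound \eqref{eq:unif} only gives $\norm N\le C\eta$.
The next proposition gains the factor $m$, which can be as small as $d^{-1/2}$.

\begin{proposition}\label{prop:forcing}
There is a constant $C_2$ such that $\norm N\le C_2\eta m$ on $[0,T]$, for every unit $v(0)\in\mathcal V$.
\end{proposition}

\begin{proof}
We may assume $\bar x\ne0$.
Put $u=\bar x/\norm{\bar x}\in E_0$, and take $P_u$ and $\caK_u$ from Lemma~\ref{lem:convex}.
With $M=2\sqrt{2p}+1$, define
\[
\varrho(t)=\max\bigl\{\dist(P_uw,M\caK_u):\ w\in\ran W(t),\ \norm w=1\bigr\}\le1.
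\]
By Lemma~\ref{lem:convex}(a), $\varrho(0)=0$.
Each column of $W$ can be written as
\begin{equation}\label{eq:columns}
w_i=\ang{w_i,u}u+w_i^\circ+w_i^{\mathrm e},\qquad w_i^\circ\in M\caK_u,\quad\norm{w_i^{\mathrm e}}\le\varrho.
\end{equation}

\emph{Step 1: $\varrho$ controls $N$.}
Since $u\perp\ran W_*$, the entries of $Ju$ are $\sqrt r\,\ep_r(u,w_{i_2},\dots,w_{i_r})$.
Expand them using \eqref{eq:columns}.
Terms containing some $w_i^{\mathrm e}$ are at most $C\eta\varrho$, by \eqref{eq:unif}.
The others are at most $Cn^{-1/2}$, by Lemma~\ref{lem:convex}(c).
By \eqref{eq:m0}, $n^{-1/2}\le\eta m/c_0$.
So for some constant $C_3$,
\begin{equation}\label{eq:step1}
\norm N\le C_3\eta\,(m+\norm{\bar x}\varrho).
\end{equation}
Set $C_2=3C_3$.
Let $\tau\le T$ be maximal such that $\norm N\le C_2\eta m$ on $[0,\tau]$.
Lemma~\ref{lem:lyap} applies on this interval.

\emph{Step 2: the noise moves the frame almost inside $\caK_u$.}
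Fix $t\le\tau$.
Every unit vector of $\ran W(t)$ equals $x'(t)$ for some transported vector $x'=Wv'$.
By \eqref{eq:linear},
\[
x'(t)=y+\int_0^tJ_{\mathrm n}^*h',\qquad y\in E_0.
\]
By \eqref{eq:all}, the integral has norm at most $C\eta\sqrt T\le1$.
So $\norm y\le2$ and $P_uy\in(M-1)\caK_u$.
The projected integrand is
\[
P_uJ_{\mathrm n}^*h'=\sum_{r\ge1}\sqrt r\,P_u\,\ep_r\bigl(W^{\otimes(r-1)}h'_{r-1},\cdot\bigr).
\]
We modify it twice.
First replace $W$ by $P_uW=W-u(W^\T u)^\T$, one tensor factor at a time.
By the symmetry of $h'_{r-1}$ and \eqref{eq:unif}, the error is at most $C\eta\norm{\partial_{W^\T u}h'}$.
Then replace the columns of $P_uW$ by the $w_i^\circ$, with an error of at most $C\eta\varrho\norm{h'}$.
By Lemma~\ref{lem:convex}(b), the resulting vector lies in $C\eta\norm{h'}\caK_u$.

Since $\caK_u$ is convex, the function $(y,b)\mapsto\dist(y,b\caK_u)$ is sublinear on $b\ge0$.
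We may therefore integrate these bounds.
As $C\eta\int_0^t\norm{h'}\le1$, we get
\begin{equation}\label{eq:step2}
\dist(P_ux'(t),M\caK_u)\le C\eta\int_0^t\bigl(\norm{\partial_{W^\T u}h'}+\varrho\norm{h'}\bigr).
\end{equation}

\emph{Step 3: closing the estimate.}
We have $\norm{\bar x}W^\T u=v-W^\T\tilde x$ and $\partial_vh'=\partial_v\partial_{v'}g=\partial_{v'}h$.
By \eqref{eq:all}, $\norm{v'}\le\sqrt2$ on $[0,t]$.
Hence
\[
\norm{\bar x}\,\norm{\partial_{W^\T u}h'}\le C\bigl(\norm h+m\norm{h'}\bigr).
\]
Insert this in \eqref{eq:step2}, and use $\int_0^t\norm h\le\sqrt{2T}\,m(t)$ and \eqref{eq:all}.
Maximizing over $x'(t)$ gives
\[
\norm{\bar x}\varrho(t)\le C\eta\sqrt T\Bigl(m(t)+\max_{t'\le t}\norm{\bar x}\varrho(t')\Bigr).
\]
For $C\eta\sqrt T\le1/2$, this implies $\norm{\bar x}\varrho\le m$ on $[0,\tau]$.
Then \eqref{eq:step1} gives $\norm N\le2C_3\eta m<C_2\eta m$ there.
By continuity, $\tau=T$.
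\end{proof}

Lemma~\ref{lem:lyap} now holds on $[0,T]$ for every unit $v(0)\in\mathcal V$.
Since $Q\tilde x=Q\int_0^tJ_{\mathrm n}^*h$, it gives
\begin{equation}\label{eq:cone}
V\ge c/d,\qquad\norm{\tilde x}\le m\le\sqrt{2V},\qquad\norm x\le1+\sqrt{2V},\qquad\norm{Q\tilde x}\le C\eta\sqrt{TV}.
\end{equation}

\subsection{Training Dynamics around the Saddles}

The quantities $x,\bar x,h,\xi$ are linear in $v(0)\in\mathcal V$.
So $V$ and $\norm h^2+\norm\xi^2$ are quadratic forms on $\mathcal V$.
Denote their matrices by $\mathsf V(t)$ and $\mathsf H(t)$.
Then $\dot{\mathsf V}\succeq\mathsf H-\omega\mathsf V$ on $[0,T]$.
For $\theta>0$, call a time \emph{$\theta$-quiet} if $\norm{\hat g-g}\le\theta$.
The next lemma is where the value of the leap exponent enters.

\begin{lemma}\label{lem:leap}
Fix $B\ge1$ and a sufficiently small $\theta>0$.
Let $t\le T$ be $\theta$-quiet, and let $(\nu_i,v_i)$ be orthonormal eigenpairs of $\mathsf V(t)$.
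If $\min_i\nu_i<B$, then some $i$ satisfies
\[
\nu_i<B\qquad\text{and}\qquad v_i^\T\mathsf H(t)v_i\ge c\,\nu_i^k,
\]
where $c$ may depend on $B$ and $\theta$.
\end{lemma}

\begin{proof}
A subscript $i$ denotes the value at time $t$ for the initial condition $v(0)=v_i$.
Let $I=\{i:\nu_i\ge B\}$.
If $\norm{\xi_i}^2\ge\theta^2\nu_i$ for some $i\notin I$, we are done, because $\nu_i\ge\nu_i^k/B^{k-1}$.
So assume otherwise.

For $i\in I$, use the identity $\xi=\partial_v(\hat g-g)-N$.
By \eqref{eq:cone}, $\norm{v(t)}=\norm{x_i}\le3\sqrt{\nu_i}$.
Together with Proposition~\ref{prop:forcing}, this shows that $\norm{\xi_i}\le C(\theta+\eta)\sqrt{\nu_i}$.
This bound now holds for every $i$, with $C$ independent of $B$ and $\theta$.

Put $y_i=W_*^\T\tilde x_i/\sqrt{\nu_i}$.
Polarizing the definition of $V$ gives
\[
\sqrt{\nu_i\nu_j}\,\ang{y_i,y_j}=\nu_i\bm 1\{i=j\}+\tfrac3\lambda\ang{\xi_i,\xi_j}-\ang{Q\tilde x_i,Q\tilde x_j}.
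\]
So the Gram matrix of $(y_i)$ is within $C(\theta^2+\eta^2T)$ of the identity.

Call a tuple $(i_1,\dots,i_r)$ with $r\in\caD$ \emph{admissible} if at least one and at most $k$ of its entries lie outside $I$.
For an orthonormal basis $(y_i)$ of $\R^{p^*}$, Definition~\ref{def:leap} with $L=\mathrm{span}\{y_i:i\in I\}$ shows that
\[
\max_{\text{admissible}}\abs{g_r^*(y_{i_1},\dots,y_{i_r})}>0.
\]
The orthogonal group is compact, and there are finitely many proper subsets $I$.
So this maximum is at least a constant $c>0$ on a fixed neighborhood of the orthonormal bases.
Our $(y_i)$ lies in that neighborhood when $\theta$ and $\eta\sqrt T$ are small.
Take a maximizing tuple, ordered so that $\nu:=\nu_{i_1}$ is the smallest of its eigenvalues.
Then $i_1\notin I$.

The vectors $\hat x_i=x_i/\norm{x_i}$ are unit vectors of $\ran W$.
They satisfy $W_*^\T\hat x_i=(\sqrt{\nu_i}/\norm{x_i})\,y_i$, and \eqref{eq:cone} gives $\sqrt{\nu_i}/\norm{x_i}\ge\frac13\min(1,\sqrt{\nu_i})$.
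At most $k-1$ of $i_2,\dots,i_r$ lie outside $I$.
Splitting $z_r$ into signal and noise, we get
\[
\norm{J\tilde x_{i_1}}\ge\abs{z_r(\tilde x_{i_1},\hat x_{i_2},\dots,\hat x_{i_r})}\ge\sqrt\nu\,\bigl(c\min(1,\nu)^{(k-1)/2}-C\eta\bigr).
\]
The noise term is absorbed, because $\nu\ge c/d$ and $\eta d^{(k-1)/2}\le\eta\sqrt T$ is small.
Finally, $\norm h^2+\norm\xi^2\ge\frac12\norm{J\tilde x}^2$ and $\min(1,\nu)\ge\nu/B$.
\end{proof}

\begin{proposition}\label{prop:escape}
For every $e_0>0$ there is a choice of $C_1$ such that, for $C_0$ large, $\norm{f_{t_1}-f^*}\le e_0$ at some time $t_1\le T$.
\end{proposition}

\begin{proof}
Fix $B$ large and $\theta$ small in terms of $e_0$.
Put
\[
\mathsf U=e^{\int_0^t\omega}\,\mathsf V,\qquad\psi(\nu)=\int_\nu^\infty\frac{db}{b^k(1+b)}.
\]
Then $\dot{\mathsf U}\succeq\mathsf H\succeq0$, and $\mathsf U$ is $\mathsf V$ times a scalar in $[1,e]$.
The potential $\Tr\psi(\mathsf U)$ is non-negative.
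By \eqref{eq:cone}, it starts below $C(d^{k-1}+\log d)$.
Its derivative $\Tr(\psi'(\mathsf U)\dot{\mathsf U})$ is never positive.
By Lemma~\ref{lem:leap}, the derivative is at most $-c$ at each $\theta$-quiet time with $\min_i\nu_i<B$.
By \eqref{eq:energy}, the times that are not $\theta$-quiet have measure at most $a^2/(2\lambda\theta^2)$.
So for $C_1$ large, there is a $\theta$-quiet time $t_1\le T$ with $\min_i\nu_i\ge B$.

At this time, \eqref{eq:cone} gives, for every unit $v(0)\in\mathcal V$,
\[
\norm{Qx}\le1+C\eta\sqrt{TV},\qquad\norm x\ge\norm{W_*^\T\tilde x}\ge\norm{\tilde x}-\norm{Q\tilde x}\ge\tfrac12\sqrt V.
\]
Thus $\norm{Qx}\le2(B^{-1/2}+C\eta\sqrt T)\norm x$ on a $p^*$-dimensional subspace of $\ran W$.
By the min-max principle, $\Delta\le C(B^{-1}+\eta^2T)$.
Now use the orthogonal decomposition
\begin{equation}\label{eq:pyth}
\norm{f-f^*}^2=\norm{g-\Gamma(\varPsi)g^*}^2+\bigl(\norm{g^*}^2-\norm{\Gamma(\varPsi)g^*}^2\bigr).
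\end{equation}
The first term is at most $(\theta+C\eta)^2$, and the second is at most $C\Delta$ by \eqref{eq:FEMdeg}.
These constants do not depend on $B$ or $\theta$, so the sum is at most $e_0^2$.
\end{proof}

\subsection{Training Dynamics around Convergence}

\begin{proposition}\label{prop:local}
There is $e_0>0$ such that, if $\eta$ is small and $\norm{f_{t_1}-f^*}\le e_0$, then
\[
\Delta(W(t))+\norm{f_t-f^*}^2\lesssim e^{-c(t-t_1)}+\eta^2\qquad\text{for all }t\ge t_1.
\]
\end{proposition}

\begin{proof}
Definition~\ref{def:leap} with $L=y^\perp$ shows that $\partial_yg^*\ne0$ for $y\ne0$.
Hence $\norm{\partial_yg^*}\ge c\norm y$.
Expand $g^*$ in the right singular vectors of $\varPsi$.
Every coefficient that involves the last of them is damped by a factor of at most $\sigma_{p^*}$.
So the second term of \eqref{eq:pyth} lies between $c\Delta$ and $C\Delta$.

Put $\mathcal L=\frac12\norm{f-f^*}^2-\ang{\ep,f-f^*}$, which differs from $\Ln$ by a constant.
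By \eqref{eq:unif}, $\abs{\ang{\ep,f-f^*}}\le C\eta\norm{f-f^*}$.
Therefore
\begin{equation}\label{eq:sandwich}
\tfrac14\norm{f-f^*}^2-C\eta^2\le\mathcal L\le\norm{f-f^*}^2+C\eta^2.
\end{equation}
Since $\mathcal L$ is non-increasing, small $e_0$ and $\eta$ ensure that $\Delta\le1/2$ for all $t\ge t_1$.

Let $F_0$ be given by \eqref{eq:F} with $(g,z)$ replaced by $(\Gamma(\varPsi)g^*,f^*)$.
Then
\[
F_0=W_*\mathsf A\varPsi^\T,\qquad y^\T\mathsf Ay'=\ang{\Gamma(\varPsi)\partial_yg^*,\Gamma(\varPsi)\partial_{y'}g^*}.
\]
For $\Delta\le1/2$, all eigenvalues of $\mathsf A$ are at least $c$, so $\norm{P_W^\perp F_0}\ge c\sqrt\Delta$.
Moreover, $P_W^\perp\dot W=P_W^\perp F$, and
\[
\norm{g-\Gamma(\varPsi)g^*}+\norm{F-F_0}\le C(\norm{\hat g-g}+\eta).
\]
With \eqref{eq:pyth}, these facts give
\[
\norm{f-f^*}^2\le C\bigl(\norm{\hat g-g}^2+\norm{\dot W}^2+\eta^2\bigr)\le C(-\dot{\mathcal L}+\eta^2).
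\]
By \eqref{eq:sandwich}, $\dot{\mathcal L}\le-c\mathcal L+C\eta^2$.
Gr\"onwall's inequality and \eqref{eq:sandwich} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

Take $e_0$ from Proposition~\ref{prop:local}, then $C_1$ from Proposition~\ref{prop:escape}, and then $C_0$ large.
With $T_1=T$, the two propositions bound the subspace error and the prediction error.
By \eqref{eq:FEMbound}, $\Ex\le D\norm{g^*}^2\Delta$.
This proves the theorem.

For the corollary, let $g^*$ again denote the full link.
By hypothesis, each proper subspace $L$ admits $1\le j\le r$ with
\[
\bigl(P_{L^\perp}^{\otimes j}\otimes P_L^{\otimes(r-j)}\bigr)g_r^*\ne0,
\]
and we may take $j=k(L)$.
The displayed condition is open in $L$.
By compactness of the Grassmannians, finitely many of these pairs $(j,r)$ serve all $L$.
So $k$ is finite, and truncation at a large degree $D$ leaves a leap exponent of at most $k$.
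Truncation cannot decrease any $k(L)$, so the exponent equals $k$.

Keeping the degrees up to $R\asymp n^{1/(\alpha+p)}$ gives
\[
\caE^*(n^{-1};\Phi^\infty_{\bar W},f^*)\lesssim R^p/n+R^{-\alpha}\lesssim n^{-\alpha/(\alpha+p)}.
\]
For $t\ge T_1+C\log n$ we have $\Delta\lesssim d/n$, and \eqref{eq:excess} completes the proof. \qed

\section{Proof for the Lower Bounds}\label{app:lower}

Put $\hat c_r(w)=z_r(w,\dots,w)$ and $w_0=w(0)$, and let $\nabla$ be the spherical gradient.
The flow is
\[
\dot c_r=\lambda_r(\hat c_r(w)-c_r),\qquad\dot w=\sum_{r\ge1}c_r\nabla\hat c_r(w).
\]

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Put $b_r(w)=\ang{w_*,\nabla\hat c_r(w)}$, so that $\dot\rho=\sum c_rb_r$.
Put also $\mu=n^{-1/2}$ and $\mu'=\mu+d^{-(k-1)/2}$.
The symbols $O_{\bbP}$ and $o_{\bbP}$ below are uniform in $r\ge1$.

By Lemma~\ref{lem:uniform} with $q=3$, the functions $\hat c_r$ and $\nabla\hat c_r$ are $O_{\bbP}(r^C)$-Lipschitz on the sphere.
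Since $\abs{\rho(0)}^k=o_{\bbP}(\mu)$, we have $\hat c_r(w_0)=O_{\bbP}(r\mu)$.
Since $k\ge2$ and $\eta\to0$, we have $\norm{\nabla\hat c_r(w_0)}=o_{\bbP}(r^C)$.
Let $u(t)=\max_{t'\le t}\norm{w(t')-w_0}$.
For $t\le t_0$, summing against the exponential weights gives
\[
\norm{\dot w}\le O_{\bbP}(1)\,(\mu+u)\,(o_{\bbP}(1)+u).
\]
While $u\le\mu$, the right side is $o_{\bbP}(\mu)$.
Hence $u(t_0)=o_{\bbP}(\mu)$.
As $\mu=o(d^{-1/2})$, the signs of $\rho(t_0)$ and $\rho(0)$ agree with probability tending to one.

Given $w_0$, the variable $b_r(w_0)$ is Gaussian with mean $rc_r^*\rho(0)^{r-1}(1-\rho(0)^2)$ and variance $r(1-\rho(0)^2)/n$.
So $b_r(w_0)=O_{\bbP}(r^2\mu')$.
Because $\sqrt d\,\rho(0)$ is asymptotically normal, every subsequential limit law of $b_k(w_0)/\mu'$ has no atoms.
Thus $1/b_k(w_0)=O_{\bbP}(1/\mu')$.

Put $e_r=\ep_r(w_0,\dots,w_0)$ and $a_r=1-e^{-\lambda_rt_0}$.
The Lipschitz bounds give
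\[
c_r(t_0)=a_r\bigl(e_r+o_{\bbP}(r^C\mu)\bigr),\qquad b_r(w(t_0))=b_r(w_0)+o_{\bbP}(r^C\mu).
\]
Consequently,
\[
\dot\rho(t_0)=\sum_{r\ge1}a_re_rb_r(w_0)+o_{\bbP}(\mu\mu').
\]
Given $w_0$, the $e_r$ are i.i.d.\ $N(0,\mu^2)$.
They are independent of the $b_r(w_0)$, because tangential derivatives of $w^{\otimes r}$ are orthogonal to $w^{\otimes r}$.
Given $w_0$ and the $b_r(w_0)$, the sum is therefore a centered Gaussian with standard deviation at least $a_k\mu\abs{b_k(w_0)}$.
It follows that $\bbP\{\rho(t_0)\dot\rho(t_0)<0\}\to1/2$.
For $\delta\le\lambda_k$, the measure \eqref{eq:FEM} has a strictly negative derivative in $\rho^2$ at every $\rho\ne0$.
This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Here $\hat c_k=\rho^k+\ep_k(w,\dots,w)$.
The event $\hat c_k(w_0)<0$ has probability $\bbP\{\zeta>\sqrt n\rho(0)^k\}$.
On it, the loss $\frac12c_k^2-c_k\hat c_k$ starts at zero with derivative $-\lambda_k\hat c_k(w_0)^2<0$.
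Being non-increasing, the loss is negative for all $t>0$.
So $\hat c_k$ never vanishes, and it stays negative.
Thus $\rho(t)^k<\abs{\ep_k(w(t),\dots,w(t))}$ for all $t$.
By Lemma~\ref{lem:uniform}, the right side is at most $C\eta$ outside an event of probability $\kappa$. \qed

\section{Auxiliary Results}

\subsection{Polynomials}

We use two classical inequalities.
Markov's inequality states that $\sup\abs{P'}\le2R^2\sup\abs P$ on $[0,1]$ for a polynomial of degree at most $R$.
Bernstein's inequality states that $\sup\abs{P'}\le R\sup\abs P$ for a trigonometric polynomial of degree at most $R$.

\begin{lemma}\label{lem:net}
Let $\mathcal X$ be the unit ball of a $j$-dimensional normed space, or the Euclidean unit sphere of $\R^j$.
For each $R\ge1$ there is a set $\mathcal N\subseteq\mathcal X$ of at most $(CR^2)^j$ points, with $C$ absolute, such that $\sup_{\mathcal X}\abs P\le2\max_{\mathcal N}\abs P$ for every polynomial $P$ of degree at most $R$.
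\end{lemma}

\begin{proof}
For the ball, let $\mathcal N$ be a $\theta$-net with $\theta=1/(4R^2)$, and let $x$ maximize $\abs P$.
A net point within $\theta$ of $(1-\theta)x$ has the form $(1-\theta)x+\theta y$ with $y\in\mathcal X$.
By Markov's inequality on the segment from $x$ to $y$, the value of $\abs P$ there is at least $\abs{P(x)}/2$.
For the sphere, take a geodesic $1/(2R)$-net and apply Bernstein's inequality on a great circle.
\end{proof}

\subsection{Random Process}

\begin{lemma}\label{lem:uniform}
Fix $q\ge1$ and $\kappa\in(0,1)$.
With probability at least $1-\kappa$, for all integers $R\ge1$ and all subspaces $E\subseteq\R^d$ with $\dim E\le q$,
\[
\Bigl(\sum_{r\le R}\norm{P_E^{\otimes r}\ep_r}^2\Bigr)^{1/2}\le\eta_R:=C\sqrt{\frac{d\log(2R)+R^q}{n}}.
\]
In particular, $\eta_R\le C\eta R^q$.
\end{lemma}

\begin{proof}
Let $\ep_{\le R}=(\ep_r)_{r\le R}$.
It suffices to bound $\norm{\Gamma(B^\T)\ep_{\le R}}$ over all $B\in\R^{d\times q}$ with $\norm B\le1$.
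Every linear functional of $\Gamma(B^\T)\ep_{\le R}$ is a polynomial in $B$ of degree at most $R$.
By Lemma~\ref{lem:net}, up to a factor of $2$ we need only consider $(CR^2)^{dq}$ fixed matrices.
For each of them, $\sqrt n\,\norm{\Gamma(B^\T)\ep_{\le R}}$ is a $1$-Lipschitz function of a standard Gaussian vector, with mean at most $(R+1)^{q/2}$.
It exceeds its mean by $b$ with probability at most $e^{-b^2/2}$.
Take $b^2=Cd\log(2R)$, and sum over the matrices and over $R$.
\end{proof}

\subsection{Convex Sets Generated by the Noise}

\begin{lemma}\label{lem:convex}
Fix $D\ge1$, $\kappa\in(0,1)$ and a subspace $E_0\subseteq\R^d$ with $\dim E_0\le2p$.
For a unit vector $u$, put $P_u=I-uu^\T$.
With probability at least $1-\kappa$, every unit $u\in E_0$ admits a closed, convex, symmetric subset $\caK_u$ of the unit ball of $u^\perp$ such that, for $1\le r\le D$:
\begin{enumerate}[(a)]
\item $P_uy\in\sqrt{2p}\,\norm y\,\caK_u$ for all $y\in E_0$;
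\item $P_u\,\ep_r(y_1,\dots,y_{r-1},\cdot)\in C\eta\,\caK_u$ for all $y_i\in\caK_u$;
\item $\abs{\ep_r(u,y_1,\dots,y_{r-1})}\le Cn^{-1/2}$ for all $y_i\in\caK_u\cup\{u\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:uniform} with $q=D$, there is an event $\Omega$ of probability at least $1-\kappa/2$ on which
\[
\abs{\ep_r(y_1,\dots,y_r)}\le C_4\eta\prod_i\norm{y_i}\qquad\text{for all }r\le D\text{ and all }y_i\in\R^d.
\]
Let $(e_i)$ be an orthonormal basis of $E_0$.
Start from the vectors $P_ue_i$, and apply repeatedly the operations
\[
(y_1,\dots,y_{r-1})\mapsto(2C_4\eta)^{-1}P_u\,\ep_r(y_1,\dots,y_{r-1},\cdot),\qquad1\le r\le D.
\]
The operation with $r=1$ takes no argument.
Call the value of any finite expression built in this way an \emph{atom}.
On $\Omega$, an atom that uses $j$ operations has norm at most $2^{-j}$, by induction.
Let $\caK_u$ be the closed convex hull of the atoms and their negatives.
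Then (a) is immediate, and (b) follows from multilinearity.

By multilinearity again, it suffices to prove (c) when each $y_i$ is an atom or $u$.
Fix a tuple of such expressions that uses $j$ operations in total, and put
\[
X(u)=\ep_r\bigl(u,y_1(u),\dots,y_{r-1}(u)\bigr).
\]
The tuple is described by at most $C(j+1)$ symbols from a fixed finite alphabet.
So there are at most $C^{j+1}$ such tuples, and $X$ is a polynomial in $u$ of degree at most $C(j+1)$.

Now fix $u$.
All atoms lie in $u^\perp$ and are functions of the tensors $P_u^{\otimes r'}\ep_{r'}$, $r'\le D$.
The symmetrization of $u\otimes y_1\otimes\dots\otimes y_{r-1}$ is orthogonal to every symmetric tensor on $u^\perp$.
Hence, conditionally on the tensors $P_u^{\otimes r'}\ep_{r'}$, the variable $X(u)$ is a centered Gaussian with variance at most $n^{-1}\prod\norm{y_i}^2$.
The event $\prod\norm{y_i}\le2^{-j}$ is determined by these tensors and contains $\Omega$.
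Therefore
\[
\bbP\bigl(\Omega\cap\{\abs{X(u)}>b\,n^{-1/2}\}\bigr)\le2\exp(-b^24^j/2).
\]

Apply Lemma~\ref{lem:net} on the unit sphere of $E_0$, and take a union bound.
The probability that $\Omega$ holds and some tuple has $\sup_u\abs{X(u)}>2bn^{-1/2}$ is at most
\[
\sum_{j\ge0}C^{j+1}\bigl(C(j+1)^2\bigr)^{2p}\cdot2\exp(-b^24^j/2).
\]
This is below $\kappa/2$ for a large constant $b$, which proves (c).
\end{proof}

\end{document}
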